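# Smoothed Complexity of Progressive Decoupling in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling converges linearly on almost every small shift and tilt of a convex linkage problem with bounded solution sets, but that fact gives no information about the rate. Here the rate is estimated for every closed proper convex objective on a space of dimension $n$, when the shift and tilt are Gaussian with standard deviation $\sigma$. Outside an event of probability $p$, if the perturbed problem has a primal-dual solution within distance $R$ of the starting point, then every exact iteration with unit proximal parameter contracts the distance to it by the factor $a/\sqrt{1+a^2}$, where $a=O(R\sqrt n/(\sigma p))$. For an objective with bounded domain, $R\sqrt n$ can be replaced by the Gaussian width of the domain plus $R\sqrt m$, where $m$ counts the linkage equations. These results come from an error bound for arbitrary monotone mappings with a constant independent of dimension. Examples show that the error bound, and for fixed $p$ the contraction estimate in terms of width, are sharp up to constants. A random choice of the linkage subspace cannot replace the shift and tilt.

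**Keywords:** *convex optimization, linkage problems, progressive decoupling, metric subregularity, linear convergence, smoothed analysis, monotone mappings, Gaussian width.*

## 1 Introduction

Let $H$ be a Euclidean space of dimension $n$, let $S$ be a subspace of codimension $m$, and let $\varphi$ be a closed proper convex function on $H$. The associated *linkage problem* is

$$\text{(P)}\qquad \text{minimize } \varphi(z) \text{ over } z\in S.$$

A *solution pair* consists of $\bar z\in S$ and $\bar w\in S^\perp$ with $\bar w\in\partial\varphi(\bar z)$. Then $\bar z$ solves (P) and $\bar w$ solves its dual. Write $P$ and $P^\perp$ for the projections onto $S$ and $S^\perp$. The following method of Rockafellar [16], [18], which builds on Spingarn [21], finds solution pairs without imposing the constraint in any minimization step.

**Progressive Decoupling Algorithm PDA** (exact steps, fixed metric). *Let $J$ be self-adjoint, positive-definite and commuting with $P$. From $z^0\in S$ and $w^0\in S^\perp$, iterate*

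$$\begin{aligned}&\text{(a)}\quad \hat z^{k+1}=\operatorname{argmin}_z\big\{\varphi(z)-\langle w^k,z\rangle+\tfrac12\langle z-z^k,J(z-z^k)\rangle\big\},\\ &\text{(b)}\quad z^{k+1}=P\hat z^{k+1},\qquad w^{k+1}=w^k-JP^\perp\hat z^{k+1}.\end{aligned}$$

For $J=rI$ this is Douglas–Rachford splitting, or ADMM, applied to $\varphi$ and the indicator of $S$. Its behavior is governed by the *partial inverse* $T$ of $\partial\varphi$. This is the maximal monotone mapping defined, for $z,z'\in S$ and $w,w'\in S^\perp$, by

$$z'+w'\in T(z+w)\iff z'+w\in\partial\varphi(z+w').\tag{1.1}$$

By [18, Theorem 2.5], if $T$ is metrically subregular at the limit with modulus $a$, measured in a norm derived from $J$, the convergence is ultimately linear at the rate $a/\sqrt{1+a^2}$.

To judge how often this happens, [18] embeds (P) in the family[^1]

$$(\mathrm P_{\zeta,\omega})\qquad \text{minimize } \varphi(z+\zeta)-\langle\omega,z\rangle \text{ over } z\in S,\qquad \zeta\in S^\perp,\ \omega\in S.$$

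By (1.1), its solution pairs are characterized by

$$v\in T(\bar u),\quad\text{where } v=\omega+\zeta \text{ and } \bar u=\bar z+\bar w.\tag{1.2}$$

Theorem 3.2 of [18] says that, when the solution sets of (P) and its dual are bounded, the modulus is finite for almost every small $v$. Behind that is the almost everywhere differentiability of monotone mappings; see [15], [17].

Finiteness leaves the practical question unanswered. The modulus might typically be exponentially large in $n$, and the linear rate might set in only after an uncontrolled wait. We show that, in the smoothed model of Spielman and Teng [20], neither happens. Let $v$ be Gaussian with covariance $\sigma^2I$ and take $J=I$. Outside an event of probability $p$, if a solution pair of $(\mathrm P_{\zeta,\omega})$ lies within distance $R$ of the start, PDA reaches it to accuracy $\varepsilon$ in

$$O\Big(\Big(1+\frac{nR^2}{\sigma^2p^2}\Big)\log\frac R\varepsilon\Big)\tag{1.3}$$

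iterations, and it contracts from the first iteration on. The implied constant is absolute. No smoothness, polyhedrality, semialgebraicity or growth condition is placed on $\varphi$. As usual in smoothed analysis, it is the perturbed problem that is being solved.

The dimension enters only through the *Gaussian width*

$$\operatorname{wid}D=\mathbb E\sup_{u\in D}\langle g,u\rangle,\qquad g \text{ standard Gaussian in } H,\tag{1.4}$$

of a set $D$ containing the solution and the iterates. This allows $nR^2$ in (1.3) to be replaced by $(\operatorname{wid}\operatorname{dom}\varphi)^2+mR^2$. For a linear program over the unit simplex in $\mathbb R^N$, that quantity is $O(\log N+mR^2)$.

The closest earlier estimates concern special structures. Smoothed bounds are known for the condition number of linear programs [8], for the gap between the best and second-best solutions of discrete problems [3], and for gradient methods in matrix games [2]. Restarted primal-dual iterations on random linear programs are analyzed in [23], and methods for smooth minimization in [6]. For conic programs, local linear convergence of splitting methods has been derived from strict complementarity [7].

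On the side of analysis, monotone mappings are locally of bounded variation [1]. Combined with covering arguments, this leads to tail estimates whose constants depend on the dimension. For gradients of convex functions there is also the technique of touching paraboloids [5]. But $T$ is generally not a gradient, and its skew part is what makes the iterates spiral slowly. I know of no previous bound, polynomial in the dimension, on the subregularity modulus of a general monotone mapping.

Section 2 proves such a bound. Section 3 converts it into rates and iteration counts. Section 4 shows what cannot be improved.

[^1]: In the version of [18] cited here, $(\zeta,\omega)$ is printed as belonging to $S\times S^\perp$. Such perturbations only translate the solution pairs, so we interchange the two subspaces.

## 2 A Gaussian error bound for monotone mappings

The width (1.4) is unaffected by translating $D$ or passing to its closed convex hull. It is positively homogeneous and additive under sums of sets. A ball of radius $R$ in a subspace of dimension $d$ has width at most $R\sqrt d$. By Jensen's inequality, orthogonal projection does not increase width.

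**Theorem 2.1** (error bound at a Gaussian point). *There is an absolute constant $c_0\le10^5$ with the following property. Let $T:H\rightrightarrows H$ be monotone, let $D\subset H$ be nonempty and bounded, and let $v$ be Gaussian with any mean and covariance $\sigma^2I$, $\sigma>0$. For each $a>0$, outside an event of probability at most*

$$c_0\,\frac{\operatorname{wid}D}{\sigma a},\tag{2.1}$$

*one has*

$$\|u'-u\|\le a\|v'-v\|\quad\text{whenever } u,u'\in D,\ v\in T(u),\ v'\in T(u').\tag{2.2}$$

Only $v$ is random in (2.2). The inequality holds simultaneously for all $v'$, in every direction and at every distance.

The proof parameterizes the graph of $T$ so that $v$ becomes the image of a nonexpansive mapping $F$ close to the identity. Such a mapping destroys little volume on average. A violation of (2.2) means that $F$ pulls two points together, which forces a definite loss of volume near them. That comparison is in the spirit of the Kneser–Poulsen problem [4], with Gaussian densities in place of balls. The loss is then detected by Hopf's maximal inequality for a semigroup, a device used by Stein and Strömberg [22] to avoid covering lemmas in high dimension.

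We begin with a normalization. It can be assumed that $D$ meets $\operatorname{dom}T$ and is not a singleton, since otherwise (2.2) is trivial. Translate so that $0\in D$ and $v$ has mean zero. Divide the $v$-variable by $\sigma$ and the $u$-variable by $\sigma a/2$. Monotonicity is preserved, $v$ becomes standard Gaussian, and the constant in (2.2) becomes $2$.

Let $K$ be a compact convex set containing the rescaled $D$ in its interior, chosen so that

$$\kappa:=\operatorname{wid}K\le 3\,\frac{\operatorname{wid}D}{\sigma a},\tag{2.3}$$

where the right side refers to the original data. If $\kappa>1/60$, the bound (2.1) with $c_0=10^5$ exceeds 1. We therefore suppose $\kappa\le1/60$.

Extend $T$ to a maximal monotone mapping and add the normal cone mapping $N_K$. The result $M$ is maximal monotone [19, 12.6, 12.44]. Its domain lies in $K$, and its graph contains all the pairs in (2.2). By Minty's theorem [19, 12.15],

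$$\operatorname{gph}M=\{(U(x),F(x))\mid x\in H\},\qquad U=(I+M)^{-1},\quad F=I-U,$$

where $U$ and $F$ are single-valued and nonexpansive, and $U(H)\subset K$.

The mapping $F$ is onto, because $x\mapsto v+U(x)$ has a fixed point in $v+K$. Its fibers $F^{-1}(v)=v+M^{-1}(v)$ are convex and bounded. Let $j(x)=|\det\nabla F(x)|\in[0,1]$, defined almost everywhere. By the area formula [9, 3.2.5], almost every fiber is finite and hence a singleton. Consequently

$$\int_E\psi(F(x))\,j(x)\,dx=\int_{F(E)}\psi(v)\,dv\tag{2.4}$$

for open $E\subset H$ and Borel $\psi\ge0$.

We write $\gamma$ for both the standard Gaussian measure and its density. Put

$$\rho=\max_{u\in K}\|u\|,\qquad \ell(x)=\max_{u\in K}|\langle x,u\rangle|+\tfrac12\rho^2,\qquad f=\min\{1,\ 1-j+\ell\}.$$

The function $\ell$ is Lipschitz with constant $\rho$. Expanding the squares in $x=F(x)+U(x)$ gives

$$\tfrac12\big|\,\|x\|^2-\|F(x)\|^2\big|\le\min\{\ell(x),\ell(F(x))\}.\tag{2.5}$$

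**Proposition 2.2** (the average loss is small). *One has*

$$\rho\le3\kappa,\qquad \int\ell\,d\gamma\le3\kappa,\qquad \int f\,d\gamma\le6\kappa,$$

*and $\gamma(F(E))\le\gamma(E)+3\kappa$ for every open set $E$.*

**Proof.** Since $0\in K$, the maximum of $|\langle x,u\rangle|$ over $K$ is at most the sum of the maxima of $\langle x,u\rangle$ and $\langle -x,u\rangle$. Its Gaussian mean is thus at most $2\kappa$. Testing with a vector of norm $\rho$ gives $\rho\sqrt{2/\pi}\le2\kappa$, so $\rho\le3\kappa$. Then $\int\ell\,d\gamma\le2\kappa+\frac92\kappa^2\le3\kappa$.

By (2.5), $\gamma(x)\ge\gamma(F(x))\,[1-\ell(F(x))]$. Multiplying by $j(x)$ and using (2.4), we get

$$\gamma(E)\ge\int_E j\,d\gamma\ge\gamma(F(E))-3\kappa.$$

For $E=H$, the second inequality says that $\int(1-j)\,d\gamma\le3\kappa$. The bound on $\int f\,d\gamma$ follows. □

Local loss will be measured with the Ornstein–Uhlenbeck semigroup. For $t>0$ let $\alpha=e^{-t}$ and $\tau^2=1-\alpha^2$, and define

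$$k_t(s,x)=(2\pi\tau^2)^{-n/2}\exp\Big(-\frac{\|x-\alpha s\|^2}{2\tau^2}\Big),\qquad Q_tf(s)=\int k_t(s,x)f(x)\,dx.$$

The operators $Q_t$ are positive, fix constants and preserve integrals against $\gamma$. Hopf's maximal inequality [11, §1.6] therefore gives

$$\gamma\{f^*>\lambda\}\le\frac1\lambda\int f\,d\gamma\quad(\lambda>0),\qquad\text{where } f^*(s)=\sup_{\theta>0}\frac1\theta\int_0^\theta Q_tf(s)\,dt.\tag{2.6}$$

This continuous-time form follows from the discrete form for $Q_{2^{-i}}$ by Riemann sums and Fatou's lemma, since $t\mapsto Q_tf(s)$ is bounded and continuous.

**Proposition 2.3** (a collapsed pair forces local loss). *Suppose that $\ell(s)\le1/96$ and that*

$$\|U(s')-U(s)\|>2\|F(s')-F(s)\|\quad\text{for some } s'.\tag{2.7}$$

*Then $f^*(s)>1/5000$.*

**Proof.** Let $d=\|s'-s\|>0$. Monotonicity of $M$ gives $d^2\ge\|U(s')-U(s)\|^2+\|F(s')-F(s)\|^2$. From this and (2.7),

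$$\|F(s')-F(s)\|\le d/2,\qquad d\le\tfrac32\|U(s')-U(s)\|\le3\rho<\tfrac12.\tag{2.8}$$

In particular,

$$L:=\max\{\ell(s),\ell(s')\}\le\tfrac1{96}+3\rho^2\le\tfrac1{96}+27\kappa^2\le\tfrac1{48}.$$

Fix $t\in[d^2/2,d^2]$ and write $k=k_t$. The number $\beta=\alpha d/\tau$ satisfies $\beta^2=d^2/(e^{2t}-1)$. Since $2t\le e^{2t}-1\le4t$ in this range, we have $\frac12\le\beta\le1$.

We first compare the kernel before and after applying $F$. For any $x,y\in H$,

$$\frac{\|x-\alpha y\|^2}{2\tau^2}=\frac{\alpha\|x-y\|^2}{2\tau^2}+\frac{\|x\|^2-\alpha\|y\|^2}{2(1+\alpha)}.$$

Replacing $(x,y)$ by $(F(x),F(y))$ does not increase the first term on the right. By (2.5), it increases the second by at most $\ell(x)+\ell(y)$. Also $je^{-\ell}\ge\max\{0,j-\ell\}=1-f$. Hence, for almost every $x$,

$$k(F(y),F(x))\,j(x)\ge k(y,x)\,e^{-\ell(y)}[1-f(x)]\ge k(y,x)\,[1-\ell(y)-f(x)].\tag{2.9}$$

Next let $\mu(x)=\max\{k(s,x),k(s',x)\}$, and let $\Phi$ be the standard normal distribution function. The maximum of two Gaussian densities with covariance $\tau^2I$ and means at distance $b\tau$ has integral $2\Phi(b/2)$. So $\int\mu=2\Phi(\beta/2)\le2$. Using (2.8), then (2.4), and then (2.9) for $y=s$ and $y=s'$, we obtain

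$$\begin{aligned}2\Phi(\beta/4)&\ge\int\max\{k(F(s),v),\,k(F(s'),v)\}\,dv\\ &\ge\int\mu(x)\,[1-L-f(x)]\,dx\ \ge\ 2\Phi(\beta/2)-2L-\int\mu f.\end{aligned}$$

Because $2\Phi(\beta/2)-2\Phi(\beta/4)\ge\frac\beta2\Phi'(\frac12)>\frac1{12}$, it follows that $\int\mu f\ge1/24$.

Finally we remove $s'$ from the estimate. Direct integration gives $\int k(s',x)^2/k(s,x)\,dx=e^{\beta^2}$. By the Cauchy–Schwarz inequality and $f^2\le f$,

$$\Big(\int\mu f\Big)^2\le Q_tf(s)\int\frac{\mu(x)^2}{k(s,x)}\,dx\le(1+e^{\beta^2})\,Q_tf(s)\le4Q_tf(s).$$

Thus $Q_tf(s)\ge1/2304$ throughout $[d^2/2,d^2]$. Taking $\theta=d^2$ in the definition of $f^*$ yields $f^*(s)\ge1/4608$. □

**Proof of Theorem 2.1.** Let $E$ be the open set of points $s$ satisfying (2.7). If the normalized inequality (2.2) fails at $v$, then $s=u+v$ belongs to $E$, so $v$ belongs to the $\sigma$-compact set $F(E)$. By Propositions 2.2 and 2.3, Markov's inequality and (2.6),

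$$\gamma(E)\le\gamma\{\ell>1/96\}+\gamma\{f^*>1/5000\}\le288\kappa+30000\kappa.$$

Therefore $\gamma(F(E))\le30291\kappa$, and (2.3) gives (2.1) with $c_0=10^5$. □

No effort has been made to reduce the constant.

## 3 Rates and iteration counts in convex optimization

From now on $T$ is the partial inverse (1.1), and $v=\omega+\zeta$ is Gaussian with mean zero and covariance $\sigma^2I$. PDA is applied to $(\mathrm P_{\zeta,\omega})$. We identify a pair $(z,w)\in S\times S^\perp$ with $u=z+w$, and we put

$$\Lambda=JP+J^{-1}P^\perp,\qquad \|u\|_\Lambda^2=\langle u,\Lambda u\rangle,\qquad \lambda=\text{the largest eigenvalue of }\Lambda.$$

Step (a) says that $\omega+w^k-J(\hat z^{k+1}-z^k)\in\partial\varphi(\hat z^{k+1}+\zeta)$. Splitting both sides into their components in $S$ and $S^\perp$ and using step (b), we recover the known proximal point form of the algorithm:

$$v-\Lambda(u^{k+1}-u^k)\in T(u^{k+1}).\tag{3.1}$$

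For any solution pair $\bar u$, monotonicity applied to (1.2) and (3.1) gives

$$\|u^{k+1}-\bar u\|_\Lambda^2+\|u^{k+1}-u^k\|_\Lambda^2\le\|u^k-\bar u\|_\Lambda^2.\tag{3.2}$$

**Theorem 3.1** (contraction in every step). *Let $D$ be bounded and contain more than one point, let $p\in(0,1)$, and set $a=c_0\operatorname{wid}D/(\sigma p)$. There is an event of probability at least $1-p$, independent of the choice of $J$ and of the starting point, on which the following holds. If $(\mathrm P_{\zeta,\omega})$ has a solution pair $\bar u\in D$, then every PDA step with $u^{k+1}\in D$ satisfies*

$$\|u^{k+1}-\bar u\|_\Lambda\le\frac{\lambda a}{\sqrt{1+\lambda^2a^2}}\,\|u^k-\bar u\|_\Lambda.\tag{3.3}$$

**Proof.** Take the event on which (2.2) holds. Applied to (1.2) and (3.1), it gives

$$\|u^{k+1}-\bar u\|_\Lambda\le\sqrt\lambda\,a\,\|\Lambda(u^{k+1}-u^k)\|\le\lambda a\,\|u^{k+1}-u^k\|_\Lambda.$$

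Substitution in (3.2) yields (3.3). □

Only (3.1) and monotonicity were used. The same conclusion therefore holds for the proximal point algorithm applied to any inclusion $v\in T(u)$ with $T$ maximal monotone, in any fixed metric.

The inexact, variable-metric algorithm of [18] is covered asymptotically. The partial inverse for the perturbed problem is $T-v$. On the same event, if $\bar u$ is interior to $D$, then (2.2) bounds the modulus in [18, Theorem 2.5] by $\lambda a$, with $\lambda$ computed from the limiting metric.

We now choose $D$ so that nothing has to be assumed about the iterates. The width of an unbounded set is understood to be $\infty$.

**Theorem 3.2** (smoothed complexity). *Let $\varphi$ be any closed proper convex function and let $J=I$. Fix a starting pair $u^0$, a radius $R>0$ and $p\in(0,1)$. Define*

$$a=\frac{c_0}{\sigma p}\,\min\Big\{2R\sqrt n,\ \ \operatorname{wid}(\operatorname{dom}\varphi)+2R\sqrt m\Big\}.\tag{3.4}$$

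*With probability at least $1-p$ the following is true. If $(\mathrm P_{\zeta,\omega})$ has a solution pair $\bar u$ with $\|\bar u-u^0\|\le R$, then it has no other, and*

$$\|u^{k+1}-\bar u\|\le\frac a{\sqrt{1+a^2}}\,\|u^k-\bar u\|\quad\text{for all }k\ge0.\tag{3.5}$$

*In particular, for $0<\varepsilon<R$, one then has $\|u^k-\bar u\|\le\varepsilon$ as soon as $k\ge2(1+a^2)\log(R/\varepsilon)$.*

**Proof.** Let $B$ be the closed ball of radius $2R$ about $u^0$. Consider the two sets

$$B\qquad\text{and}\qquad P(\operatorname{dom}\varphi)+\{w\in S^\perp\mid\|w-w^0\|\le2R\}.$$

Their widths are at most the two expressions in (3.4). Both contain $B\cap\operatorname{dom}T$, since $\operatorname{dom}T\subset P(\operatorname{dom}\varphi)+S^\perp$ by (1.1). Take as $D$ the one corresponding to the minimum. With probability at least $1-p$, (2.2) holds on $D$ with the constant (3.4).

By (3.1) and (3.2), every $u^{k+1}$ lies in $\operatorname{dom}T$ and within distance $R$ of $\bar u$. It therefore lies in $D$, and the proof of Theorem 3.1 gives (3.5). The iteration count follows from $\log(1+a^{-2})\ge1/(1+a^2)$.

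The solution pairs form the convex set $T^{-1}(v)$. If it had a second element, it would have one in $B$, because $\bar u$ is interior to $B$. That would contradict (2.2) with $v'=v$. □

Under a quantitative constraint qualification, the hypothesis on the solution can be replaced by bounds on the data.

**Corollary 3.3** (an a priori bound). *Suppose that $X=\operatorname{dom}\varphi$ has diameter at most $d$, that $\sup_X\varphi-\inf_X\varphi\le\Delta$, and that $P^\perp X$ contains the closed ball of radius $2\delta>0$ about $0$ in $S^\perp$. Let $\sigma\sqrt m\le\delta\sqrt p$, and start from $z^0\in PX$ and $w^0=0$ with $J=I$. With probability at least $1-3p$, the perturbed problem has a unique solution pair and (3.5) holds, with $a$ given by (3.4) for*

$$R=d+\frac1\delta\Big(\Delta+\frac{2\sigma\operatorname{wid}X}{p}\Big).$$

**Proof.** By Markov's inequality, with probability at least $1-2p$,

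$$\|\zeta\|\le\delta,\qquad \sup_{x,x'\in X}\langle\omega,x-x'\rangle\le2\sigma\operatorname{wid}X/p.$$

The perturbed minimum is then attained, because $\varphi$ is closed and $X$ is bounded. The optimal value is convex and finite as a function of the shift near $\zeta$, so it has a subgradient there. This provides a solution pair $(\bar z,\bar w)$.

Put $\bar x=\bar z+\zeta$. If $\bar w\ne0$, choose $x\in X$ with $P^\perp x=\zeta+\delta\bar w/\|\bar w\|$. Since $\bar w+\omega\in\partial\varphi(\bar x)$,

$$\delta\|\bar w\|\le\varphi(x)-\varphi(\bar x)+\langle\omega,\bar x-x\rangle\le\Delta+2\sigma\operatorname{wid}X/p.$$

Also $\|\bar z-z^0\|\le d$. Hence $\|\bar u-u^0\|\le R$, and Theorem 3.2 applies. □

**Example 3.4** (linear and semidefinite programming). *Consider minimizing $\langle c,x\rangle$ over $x\in X$ subject to $Ax=b$, where $A$ has $m$ orthonormal rows. In the circumstances of Theorem 3.2 or Corollary 3.3, the number of iterations needed for accuracy $\varepsilon$ on the perturbed problem is*

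$$O\Big(\Big(1+\frac{\nu+mR^2}{\sigma^2p^2}\Big)\log\frac R\varepsilon\Big).$$

*Here $\nu=\log N$ if $X$ is the unit simplex in $\mathbb R^N$, and $\nu=N$ if $X$ consists of the positive-semidefinite $N\times N$ matrices of trace one.*

**Detail.** Take $S=\ker A$ and $\varphi(x)=\langle c,x\rangle+\delta_X(x+A^*b)$, where $\delta_X$ is the indicator of $X$. The shift perturbs $b$, the tilt perturbs $c$, and step (a) is a projection onto $X$. The width of the simplex is the expected maximum of $N$ standard normal variables, at most $\sqrt{2\log N}$. The width of the matrix set is the expected largest eigenvalue of a symmetric Gaussian matrix, which is $O(\sqrt N)$. □

The square on $a$ can be removed by the known device of restarting an anchored iteration; see for instance [14]. Let $G(y)$ denote the result of one PDA step from $y$ with $J=I$, and let $\operatorname{res}(y)=\|y-G(y)\|$. A *round* starting at $y^0$ computes

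$$y^{i+1}=\frac{y^0+(i+1)\,[2G(y^i)-y^i]}{i+2}$$

until $\operatorname{res}(y^i)\le\frac12\operatorname{res}(y^0)$. The next round starts at that $y^i$. No knowledge of $a$ is needed.

**Corollary 3.5** (anchored progressive decoupling). *On the event of Theorem 3.2, suppose $\|\bar u-u^0\|\le R$ and $0<\varepsilon<R$. The rounds started at $u^0$ reach distance $\varepsilon$ from $\bar u$ within*

$$(2a+3)\,\big\lceil\log_2((1+a)R/\varepsilon)\big\rceil$$

*PDA steps.*

**Proof.** The mapping $2G-I$ is nonexpansive and fixes $\bar u$. All points $y$ that are generated, and their images $G(y)$, thus stay within distance $R$ of $\bar u$. So $G(y)\in D$, and (2.2) and (3.1) give

$$\|y-\bar u\|\le\operatorname{res}(y)+\|G(y)-\bar u\|\le(1+a)\operatorname{res}(y).$$

Lieder's bound [13] for this iteration states that $\operatorname{res}(y^i)\le\|y^0-\bar u\|/(i+1)$. A round therefore ends once $i+1\ge2(1+a)$, after at most $2a+3$ evaluations of $G$. Each round halves the residual, which initially is at most $R$ by (3.2). □

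## 4 Sharpness and the role of the perturbations

The first example shows that the tail estimate has the right dependence on all its parameters.

**Example 4.1** (sharpness of the error bound). *Let $S=H=\mathbb R^n$, and let $\varphi$ be the indicator of $D=[-1,1]^n$. If $q(a)$ is the probability that (2.2) fails, then*

$$\liminf_{a\to\infty}a\,q(a)\ge2\operatorname{wid}D/\sigma.$$

**Detail.** Here $T=N_D$, and almost surely $u=(\operatorname{sign}v_i)_i$. Replacing $v_i$ by $0$ permits $u_i$ to be replaced by $-u_i$. So (2.2) fails if $|v_i|<2/a$ for some $i$. As $a\to\infty$, that event has probability asymptotic to $2n\sqrt{2/\pi}/(\sigma a)$, and $\operatorname{wid}D=n\sqrt{2/\pi}$. □

A large constant in (2.2) need not by itself make the algorithm slow in the long run. In the next example it does, on a set of bounded diameter. Thus the width in Theorem 3.1 cannot be replaced by the diameter, and the square in the resulting iteration count cannot be lowered for PDA itself.

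**Example 4.2** (sharpness of the rate). *For every sufficiently large $N$ and every $\sigma>0$, there is a convex linkage problem in $\mathbb R^{4N}$ for which $D=\operatorname{dom}T$ has diameter $2$ and the following holds with probability at least $0.9$. From some starting points in $D$, different from the solution and depending on the perturbation, every step of PDA with $J=I$ contracts the distance to the solution by exactly $a/\sqrt{1+a^2}$, where*

$$a=\frac{\sqrt{2\log N}}{4\sigma}\ge\frac{\operatorname{wid}D}{9\sigma}.$$

**Detail.** Let $\Sigma$ be the unit simplex in $\mathbb R^{2N}$. Let $e$ have its first $N$ coordinates equal to $1$ and the rest equal to $-1$. With $\eta=1/(2a)$, take $S=\mathbb R^{2N}\times\{0\}$ and

$$\varphi(z,y)=\delta_\Sigma(z)+\max_i\,\big(y+\eta\langle e,z\rangle e\big)_i.$$

Then

$$T(z,w)=\big[N_\Sigma(z)+\eta\langle e,w\rangle e\big]\times\big[N_\Sigma(w)-\eta\langle e,z\rangle e\big].$$

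So $D=\Sigma\times\Sigma$ and $\operatorname{wid}D\le2\sqrt{2\log2N}$, which gives the stated inequality for large $N$.

Let $\omega_+$ and $\omega_-$ be the largest coordinates of $\omega$ in its two halves, and define $\zeta_\pm$ likewise. Put

$$\bar\alpha=-\frac{\zeta_+-\zeta_-}{2\eta},\qquad \bar\beta=\frac{\omega_+-\omega_-}{2\eta}.$$

By the Gumbel limit for Gaussian maxima [12, Theorem 1.5.3], $4\bar\alpha$ and $4\bar\beta$ converge in distribution to independent standard logistic variables. The probability that $|\bar\alpha|<1$ and $|\bar\beta|<1$ therefore tends to $(\tanh2)^2>0.92$. Assume this event, and that the four maxima are attained uniquely.

Consider the face of $D$ on which $z$ is supported at the two indices giving $\omega_\pm$, and $w$ at the two giving $\zeta_\pm$. It has coordinates $\alpha=\langle e,z\rangle$ and $\beta=\langle e,w\rangle$, which are isometric up to a common factor. The point $(\bar\alpha,\bar\beta)$ solves (1.2), and the normal cone inequalities at all other indices are strict. For nearby points of the face, (3.1) therefore reduces to

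$$\alpha^k-\alpha^{k+1}=2\eta(\beta^{k+1}-\bar\beta),\qquad \beta^k-\beta^{k+1}=-2\eta(\alpha^{k+1}-\bar\alpha).$$

This is a rotation about $(\bar\alpha,\bar\beta)$ followed by contraction with factor $(1+4\eta^2)^{-1/2}=a/\sqrt{1+a^2}$. The iterates remain in the neighborhood, so the same holds in every step. □

It is natural to ask whether one could leave $\varphi$ alone and randomize the subspace instead. Even the qualitative result of [18] fails for that kind of perturbation. It fails in the plane, at solution pairs with $\bar z\ne0$ and $\bar w\ne0$.

**Example 4.3** (random subspaces do not suffice). *There are a finite convex function $\varphi$ on $\mathbb R^2$ and an interval $\Theta$ such that, for almost every $\theta\in\Theta$, the linkage problem for $S_\theta=\mathbb R(1,\theta)$ has a unique solution pair, both components are nonzero, and the partial inverse is not metrically subregular there.*

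**Detail.** Let $\psi(\theta)=\sum_{i\ge0}2^{-i}\cos(2^i\theta)$. This function is nowhere differentiable [10]. By Stepanov's theorem [9, 3.1.9], the points at which $\psi(\theta+h)-\psi(\theta)=O(|h|)$ form a null set. Termwise estimation shows that, uniformly in $\theta$ as $h\to0$,

$$\psi(\theta+h)-\psi(\theta)=O\big(|h|\log(1/|h|)\big),\qquad \frac2h\int_\theta^{\theta+h}\psi-\psi(\theta)-\psi(\theta+h)=O(|h|).$$

For the second estimate, the $i$th term is $O(2^{-i}\min\{1,4^ih^2\})$.

For $c\in(0,1)$ define $\xi=e^{c\psi}$, $\eta(\theta)=e^\theta\xi(\theta)$ and $V(\theta)=\int_0^\theta\xi\eta$. Expansion of the exponential gives

$$\frac{V(\theta+h)-V(\theta)}{h\,\eta(\theta)\,\xi(\theta+h)}=\frac1h\int_\theta^{\theta+h}e^{\,t-\theta+c[2\psi(t)-\psi(\theta)-\psi(\theta+h)]}\,dt=1+\frac h2+O(c|h|)+o(h).$$

If $c$ is small and $\Theta$ is a short compact interval, it follows that

$$V(\theta')>V(\theta)+\eta(\theta)\,\xi(\theta')(\theta'-\theta)\quad\text{for distinct }\theta,\theta'\in\Theta.\tag{4.1}$$

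Now set

$$\varphi(x)=\max_{t\in\Theta}\{V(t)+\eta(t)(x_2-tx_1)\},\qquad z_\theta=\xi(\theta)(1,\theta),\qquad w_\theta=\eta(\theta)(-\theta,1).$$

By (4.1), the maximum at $z_\theta$ is attained only by $t=\theta$. Hence $\partial\varphi(z_\theta)=\{w_\theta\}$, and $(z_\theta,w_\theta)$ is a solution pair for $S_\theta$.

For interior $\theta$ this pair is unique. Any minimizer $s(1,\theta)$ must satisfy $V(t)+\eta(t)s(\theta-t)\le V(\theta)$ for $t$ on both sides of $\theta$. That forces $\eta(\theta)s=V'(\theta)$, so $s=\xi(\theta)$.

As $\theta'\to\theta$, the distances of $z_{\theta'}$ from $S_\theta$ and of $w_{\theta'}$ from $S_\theta^\perp$ are $O(|\theta'-\theta|)$. Metric subregularity for $S_\theta$ would thus imply $\|z_{\theta'}-z_\theta\|=O(|\theta'-\theta|)$, and hence the same estimate for $\psi$. This can hold only on a null set. □

Several questions remain. The dependence on $p$ is sharp for the error bound, but the examples do not show that the factor $p^{-2}$ in the iteration count is needed. Nor do they show that the bound in Corollary 3.5 is optimal among all methods using decoupled steps. Finally, Theorem 2.1 requires no maximality, so it applies to the monotone localizations that arise from variational convexity in [18, Section 4]. An iteration count for nonconvex problems would also require a bound on the time needed to enter such a localization, which is not provided here.
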